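\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{itheorem}[theorem]{Informal Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mG}{\mathbf{\Gamma}}
\newcommand{\va}{\boldsymbol{\alpha}}
\newcommand{\vb}{\boldsymbol{\beta}}
\newcommand{\regret}{\textup{\textsc{Regret}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\title{Oracle-Efficient Online Learning by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{DHL} that Generalized Follow-the-Perturbed-Leader, run with a $\delta$-admissible matrix of $N$ columns and uniform noise, has regret $O(N\sqrt{T}/\delta+\epsilon T)$, where $\epsilon$ is the error of its optimization oracle. We give a proof that consists of completing a square, comparing the volumes of two cubes, and summing a telescoping series. It applies to the original algorithm and parameters, and it implies the original bound, constants included.

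The proof also gives more: (1) the rows of the matrix only need to be $\delta$ apart in Euclidean distance, and (2) the term $\epsilon T$ disappears, so that an oracle with additive error $1$ suffices for regret $2N\sqrt{T}/\delta$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many online decision problems, such as the repeated choice of reserve prices in an auction, have far too many actions to enumerate, yet come with a good routine for optimizing over past data. An \emph{oracle-efficient} learner uses such a routine to compete with the best fixed action against an adversary. Such learners do not always exist \citep{HK16}. Building on \citet{KV05} and \citet{DS16}, \citet{DHL} found a broad sufficient condition for their existence and verified it for several classes of auctions. These applications rest on their main theorem, a regret bound for an algorithm called \emph{Generalized Follow-the-Perturbed-Leader} (Generalized FTPL). This paper gives a simpler proof of that theorem.

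Below we describe the argument and the work closest to it. Other analyses of FTPL are discussed in Appendix~\ref{app:related}.

\subsection{A Volume Argument for Generalized FTPL}

Generalized FTPL assigns to each action $x$ a row $\mG_x\in[0,1]^N$ of a matrix $\mG$, and draws a vector $\va$ uniformly from a cube. In each round it plays an action that maximizes, up to an error $\epsilon$, the sum of its past payoffs and the perturbation $\va\cdot\mG_x$. Our result is stated precisely in Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\begin{itheorem}
If the rows of $\mG$ are pairwise at Euclidean distance at least $\delta$, then Generalized FTPL with a cube of suitable size has regret at most $2N\sqrt{T\max\{1,\epsilon\}}/\delta$.
\end{itheorem}

The original proof first reduces regret to stability by an approximate Be-the-Leader induction. It then treats the columns of $\mG$ one at a time. For each column it conditions on the other noise coordinates, partitions the actions by their entry, and compares the best actions of the parts. It finds two critical intervals per part, one for a switch upward and one for a switch downward, and takes union bounds over the intervals and the columns. We replace all of this with the following two steps.

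\paragraph{Isolating a Leader.}
Start from a point $\vb$ in a slightly smaller cube. Find the action $z$ that would win under the noise $\vb$ if every action $x$ received a bonus $\lambda\norm{\mG_x}^2$, and move to $\va=\vb+2\lambda\mG_z$. Completing the square shows that under $\va$, with no bonus, $z$ beats every $x$ by at least $\lambda\norm{\mG_x-\mG_z}^2$. Translations preserve volume, so the noise vectors that produce a clear leader have at least the volume of the smaller cube.

\paragraph{Counting Close Rounds.}
In a round with a clear leader, even an approximate oracle must return that leader, and the learner earns exactly the increase in the best perturbed score. Any other round costs at most $1$.

\subsection{Relation to Earlier Shifting Arguments}

Shifting the noise is the idea behind the analysis of \citet{KV05} for linear payoffs. The closest precursor of our argument is the proof of the Isolation Lemma by \citet{TaShma}. He shifts a weight vector by the indicator of an optimal set, and observes that the shift is injective because that set becomes the unique optimum. We borrow this way of counting. It is known to tolerate arbitrary offsets in the objective \citep[see][]{FH26}.

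Shifting toward the current winner does not work for general admissible matrices. If a single column has entries $0$, $1/2$ and $1$, then no shift helps the middle action against both rivals. \citet{WHMA} therefore assume the existence of suitable shifts, a condition that they verify for binary admissible matrices and show is not implied by admissibility. \citet{NRVW}, working on private optimization over sets separated in Euclidean distance, shift along the winner's vector and expand a square as we do. They need all vectors to have equal norm, and obtain this by changing the algorithm so that it perturbs an embedding into a sphere.

What we add is the choice of $z$ as the winner \emph{with the quadratic bonus}. This handles unequal norms entirely within the analysis, so neither the algorithm nor its oracle has to change.

\section{Generalized FTPL and Its Analysis}
\label{sec:ftpl}

The learner has a finite action set $\X$, the adversary has an action set $\Y$, and $f:\X\times\Y\to[0,1]$ is a known payoff function. As in \citet{DHL}, the sequence $y_1,\dots,y_T\in\Y$ is fixed in advance. In round $t$ the learner plays $x_t$ and then sees $y_t$. Its regret is
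\[
\regret=\E\Bigl[\max_{x\in\X}\sum_{t=1}^T f(x,y_t)-\sum_{t=1}^T f(x_t,y_t)\Bigr].
\]

Generalized FTPL takes a matrix $\mG\in[0,1]^{|\X|\times N}$ and parameters $\eta>0$ and $\epsilon\ge0$. It draws $\va$ uniformly from $[0,1/\eta]^N$, which determines the \emph{scores}
\[
G_t(x)=\sum_{\tau<t}f(x,y_\tau)+\va\cdot\mG_x .
\]
In round $t$ it plays any $x_t$ with $G_t(x_t)\ge\max_x G_t(x)-\epsilon$.

\subsection{Regret Analysis}
\label{sec:regret}

Throughout, $\norm{\cdot}$ is the Euclidean norm and $\delta>0$.

\begin{definition}[Admissible and Separated Matrices]
Following \citet{DHL}, call $\mG$ \emph{$\delta$-admissible} if no two rows coincide and any two entries of the same column are either equal or at least $\delta$ apart. Call $\mG$ \emph{$\delta$-separated} if $\norm{\mG_x-\mG_z}\ge\delta$ whenever $x\ne z$.
\end{definition}

Two rows of a $\delta$-admissible matrix differ by at least $\delta$ in some coordinate, so the matrix is $\delta$-separated.

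\begin{definition}[Leader]
For $L\ge0$, an action $z$ is an \emph{$L$-leader} of $G:\X\to\R$ if $G(z)>G(x)+L$ for all $x\ne z$.
\end{definition}

We first show that the perturbation usually creates such a leader, whatever the past payoffs are.

\begin{lemma}[Isolation]
\label{lem:iso}
Let $\mG$ be $\delta$-separated, let $F:\X\to\R$ and $L\ge0$, and let $\va$ be uniform on $[0,1/\eta]^N$. Then $x\mapsto F(x)+\va\cdot\mG_x$ has an $L$-leader with probability at least $1-2NL\eta/\delta^2$.
\end{lemma}

\begin{proof}
It suffices to prove the lower bound $1-2N\lambda\eta$ for every $\lambda>L/\delta^2$, and we may assume that $2\lambda\eta<1$. Let $A_z$ be the set of $\va\in[0,1/\eta]^N$ for which $z$ is an $L$-leader. These sets are disjoint.

Given $\vb\in[0,1/\eta-2\lambda]^N$, choose $z$ maximizing $F(x)+\vb\cdot\mG_x+\lambda\norm{\mG_x}^2$ over $x$, and put $\va=\vb+2\lambda\mG_z\in[0,1/\eta]^N$. For every $x$,
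\[
F(x)+\va\cdot\mG_x+\lambda\norm{\mG_x-\mG_z}^2
=\Bigl(F(x)+\vb\cdot\mG_x+\lambda\norm{\mG_x}^2\Bigr)+\lambda\norm{\mG_z}^2 .
\]
The right side is largest at $x=z$, and hence so is the left. The term $\lambda\norm{\mG_x-\mG_z}^2$ vanishes at $x=z$ and is at least $\lambda\delta^2>L$ elsewhere. Therefore $\va\in A_z$.

We have shown that the translates $A_z-2\lambda\mG_z$ cover $[0,1/\eta-2\lambda]^N$. The probability that an $L$-leader exists is thus
\[
\eta^N\sum_{z\in\X}\vol(A_z)\ \ge\ (1-2\lambda\eta)^N\ \ge\ 1-2N\lambda\eta. \qedhere
\]
\end{proof}

The regret bound follows by counting the rounds that have no leader.

\begin{theorem}
\label{thm:main}
Let $\mG$ be $\delta$-separated, let $\eta>0$ and $\epsilon\ge0$, and put $L=\max\{1,\epsilon\}$. Then Generalized FTPL satisfies
\[
\regret\le\frac{N}{2\eta}+\frac{2TNL\eta}{\delta^2}.
\]
\end{theorem}

\begin{proof}
Let $\Phi_t=\max_x G_t(x)$. If $G_t$ has an $L$-leader $z$, then $x_t=z$ because $L\ge\epsilon$, and $z$ also maximizes $G_{t+1}$ because $L\ge1$. In that case $\Phi_{t+1}-\Phi_t=f(x_t,y_t)$. In every case $\Phi_{t+1}-\Phi_t\le1$. Hence
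\[
\Phi_{T+1}-\sum_{t=1}^T f(x_t,y_t)\ \le\ \Phi_1+\bigl|\{t\le T: G_t\text{ has no $L$-leader}\}\bigr| .
\]
Perturbations are non-negative, so $\Phi_{T+1}\ge\max_x\sum_t f(x,y_t)$, and the left side has expectation at least $\regret$. On the right, $\E[\Phi_1]\le\sum_j\E[\alpha_j]=N/(2\eta)$. By Lemma~\ref{lem:iso} with $F=\sum_{\tau<t}f(\cdot,y_\tau)$, each round $t$ is counted with probability at most $2NL\eta/\delta^2$.
\end{proof}

It remains to substitute for $\eta$. Part~(a) below is exactly Theorem~2.5 of \citet{DHL}.

\begin{corollary}
\label{cor:main}
Let $\epsilon\ge0$ and $L=\max\{1,\epsilon\}$.
\begin{itemize}
\item[(a)] If $\mG$ is $\delta$-admissible and $\eta=\delta/\sqrt{2T(1+2\epsilon)(1+\delta)}$, then
\[
\regret\le\frac{N\sqrt{T}}{\delta}\cdot2\sqrt{2(1+2\epsilon)(1+\delta)}+\epsilon(T+1).
\]
\item[(b)] If $\mG$ is $\delta$-separated and $\eta=\delta/(2\sqrt{TL})$, then $\regret\le2N\sqrt{TL}/\delta$.
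\end{itemize}
\end{corollary}

\begin{proof}
In (a), $L\le1+2\epsilon$ gives $2TL\eta^2/\delta^2\le1$. Theorem~\ref{thm:main} then bounds the regret by $3N/(2\eta)$, while the claimed bound equals $2N/\eta+\epsilon(T+1)$. In (b), both terms in Theorem~\ref{thm:main} equal $N\sqrt{TL}/\delta$.
\end{proof}

\subsection{Oracle Efficiency}

For completeness, we include the passage from the regret bound to an efficient reduction. The definitions and the argument in this subsection are those of \citet[Theorem~2.10 and Corollary~2.11]{DHL}.

A \emph{dataset} $S$ is a finite list of pairs $(w,y)$ with $w\ge0$ and $y\in\Y$. Write $f(x,S)=\sum_{(w,y)\in S}wf(x,y)$. Given $S$ and $\epsilon$, an \emph{offline oracle} returns an action that maximizes $f(\cdot,S)$ up to an additive error $\epsilon$.

\begin{definition}[Implementable Matrix]
The matrix $\mG$ is \emph{implementable with complexity $M$} if each column $j$ has a dataset $S_j$ of at most $M$ pairs such that $f(x,S_j)-\Gamma_{xj}$ does not depend on $x$.
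\end{definition}

\begin{corollary}
Let $\mG$ be $\delta$-separated and implementable with complexity $M$, and let $0\le\epsilon\le1$. Given $S_1,\dots,S_N$, Generalized FTPL achieves regret at most $2N\sqrt{T}/\delta$ using, in each round, one oracle call with error $\epsilon$ and $O(T+NM)$ further unit-cost operations. If the oracle runs in time $\poly(|S|,T)$, the total running time is $\poly(N,M,T)$.
\end{corollary}

\begin{proof}
In round $t$, let $S$ consist of the pairs $(1,y_\tau)$ for $\tau<t$, together with the pairs $(\alpha_jw,y)$ for $j\le N$ and $(w,y)\in S_j$. Then $|S|\le T+NM$, and $f(x,S)-G_t(x)$ does not depend on $x$. The oracle's answer on $S$ is therefore a valid choice of $x_t$. Apply Corollary~\ref{cor:main}(b).
\end{proof}

The original reduction is the case of a $\delta$-admissible matrix and $\epsilon=1/\sqrt{T}$.

\section{Conclusion}

The regret bound for Generalized FTPL comes down to one geometric fact: the regions of the noise cube on which there is a clear leader can be translated so as to cover a slightly smaller cube. The admissible and implementable matrices that \citet{DHL} construct for auctions can be used with this analysis as they stand.

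Those authors ask whether admissibility and implementability suffice for oracle-efficient learning at the optimal rate $O(\sqrt{T\log|\X|})$. We do not settle this question. Corollary~\ref{cor:main}(b) does give a sufficient condition, since it allows $\delta>1$: the optimal rate is attained whenever the rows of an implementable matrix form a good error-correcting code, with $N=O(\log|\X|)$ and $\delta=\Omega(\sqrt{N})$. It would be interesting to know which auction classes have such matrices.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2014)]{ALST}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari.
Online linear optimization via smoothing. In \emph{COLT}, 2014.

\bibitem[Agarwal et~al.(2019)]{AGH}
N.~Agarwal, A.~Gonen, and E.~Hazan.
Learning in non-convex games with an optimization oracle. In \emph{COLT}, 2019.

\bibitem[Beier and V\"ocking(2004)]{BV}
R.~Beier and B.~V\"ocking.
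Typical properties of winners and losers in discrete optimization. In \emph{STOC}, 2004.

\bibitem[Block and Shetty(2025)]{BS}
A.~Block and A.~Shetty.
Small loss bounds for online learning separated function classes: A Gaussian process perspective. arXiv:2502.10292, 2025.

\bibitem[Buzaglo and Hazan(2026)]{BH}
G.~Buzaglo and E.~Hazan.
Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

\bibitem[Caffarelli and Cabr\'e(1995)]{CC}
L.~Caffarelli and X.~Cabr\'e.
\emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society, 1995.

\bibitem[Daskalakis and Syrgkanis(2016)]{DS16}
C.~Daskalakis and V.~Syrgkanis.
Learning in auctions: Regret is hard, envy is easy. In \emph{FOCS}, 2016.

\bibitem[Dud\'ik et~al.(2017)]{DHL}
M.~Dud\'ik, N.~Haghtalab, H.~Luo, R.~E. Schapire, V.~Syrgkanis, and J.~Wortman Vaughan.
Oracle-efficient online learning and auction design. In \emph{FOCS}, 2017.
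Statement numbers refer to the revised full version, arXiv:1611.01688.

\bibitem[Faber and Harris(2026)]{FH26}
V.~Faber and D.~G. Harris.
The singleton hypergraph is extremal for the Isolation Lemma. arXiv:2607.06171, 2026.

\bibitem[Hazan(2019)]{Hazan}
E.~Hazan.
\emph{Introduction to Online Convex Optimization}. arXiv:1909.05207, first posted 2019. We cite the revised version available in January 2027.

\bibitem[Hazan and Koren(2016)]{HK16}
E.~Hazan and T.~Koren.
The computational power of optimization in online learning. In \emph{STOC}, 2016.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Klivans and Spielman(2001)]{KS}
A.~Klivans and D.~Spielman.
Randomness efficient identity testing of multivariate polynomials. In \emph{STOC}, 2001.

\bibitem[Mulmuley et~al.(1987)]{MVV}
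K.~Mulmuley, U.~Vazirani, and V.~Vazirani.
Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1):105--113, 1987.

\bibitem[Neel et~al.(2020)]{NRVW}
S.~Neel, A.~Roth, G.~Vietri, and Z.~S. Wu.
Oracle efficient private non-convex optimization. In \emph{ICML}, 2020. arXiv:1909.01783.

\bibitem[Suggala and Netrapalli(2020)]{SN}
A.~S. Suggala and P.~Netrapalli.
Online non-convex learning: Following the perturbed leader is optimal. In \emph{ALT}, 2020. arXiv:1903.08110.

\bibitem[Ta-Shma(2015)]{TaShma}
N.~Ta-Shma.
A simple proof of the Isolation Lemma. \emph{Electronic Colloquium on Computational Complexity}, TR15-080, 2015.

\bibitem[Wang et~al.(2022)]{WHMA}
G.~Wang, Z.~Hu, V.~Muthukumar, and J.~Abernethy.
Adaptive oracle-efficient online learning. In \emph{NeurIPS}, 2022. arXiv:2210.09385.

\end{thebibliography}

\appendix

\section{Further Related Work}
\label{app:related}

\paragraph{Online Learning.}
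\citet{AGH} and \citet{SN} analyze FTPL with exponential noise for non-convex Lipschitz losses, through monotonicity in each noise coordinate. Applied to the rows of an admissible matrix with an exact oracle, the bound of \citet{SN} is $O(N^{3/2}\sqrt{T}/\delta)$. \citet[Lemma~14.3]{Hazan} proves stability for Lipschitz losses by a different method, comparing one additional loss with an increase in the variance of the noise. \citet{BS} obtain small-loss bounds for separated function classes under Gaussian perturbations, so separation is not new as a hypothesis for FTPL. Tracking the best perturbed score, as in Theorem~\ref{thm:main}, is the standard potential form of the Be-the-Leader argument \citep{KV05,ALST}. \citet{BH} likewise use a potential to charge regret to nearly leading actions.

\paragraph{Isolation.}
Lemma~\ref{lem:iso} belongs to the family of the Isolation Lemma of \citet{MVV}, its extension to integer linear forms by \citet{KS}, and the winner-gap bounds of \citet{BV}. Like the proof of \citet{DHL}, these arguments expose one coordinate at a time. Adding a paraboloid and then comparing volumes is also reminiscent of the Alexandrov--Bakelman--Pucci method for elliptic equations \citep{CC}. Our proof invokes none of these results.

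\section{Other Noise Distributions}
\label{app:dispersed}

Nothing in Section~\ref{sec:ftpl} depends on this appendix. The main theorem of \citet{DHL} concerns uniform noise, but their intermediate stability bound (Lemma~2.4 there) allows any \emph{$(\rho,\ell)$-dispersed} distribution, meaning one that gives mass at most $\rho$ to every interval of length $\ell>0$. The covering argument recovers this bound too, if we shift quantiles by ranks.

\begin{lemma}
Let $\mG$ be $\delta$-admissible with at most $\kappa$ distinct values in each column, and let $F:\X\to\R$. Let $\alpha_1,\dots,\alpha_N$ be independent draws from a $(\rho,\ell)$-dispersed distribution $D$. Then $G(x)=F(x)+\va\cdot\mG_x$ has an $\ell\delta$-leader with probability at least $1-2N(\kappa-1)\rho$.
\end{lemma}

\begin{proof}
It suffices to prove the bound with $\rho$ replaced by any $h>\rho$, and we may assume that $2(\kappa-1)h<1$. Write $\alpha_j=Q(u_j)$, where $Q$ is the quantile function of $D$ and $\mathbf{u}$ is uniform on $(0,1)^N$. For $0<a<b<1$, the interval $[Q(a),Q(b)]$ has mass at least $b-a$. Hence $Q(b)-Q(a)>\ell$ whenever $b-a\ge h$.

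List the values in column $j$ as $v_{j,0}<v_{j,1}<\cdots$, and define the rank vector $\mathbf{r}_x$ by $\Gamma_{xj}=v_{j,r_{xj}}$. Given $\mathbf{w}\in(0,1-2(\kappa-1)h)^N$, choose $z$ maximizing
\[
H(x)=F(x)+\sum_{j=1}^N\sum_{k=1}^{r_{xj}}(v_{j,k}-v_{j,k-1})\,Q\bigl(w_j+(2k-1)h\bigr),
\]
and put $\mathbf{u}=\mathbf{w}+2h\mathbf{r}_z\in(0,1)^N$. For this $\mathbf{u}$, up to a term that does not depend on $x$,
\[
(H-G)(x)=\sum_{j=1}^N\sum_{k=1}^{r_{xj}}(v_{j,k}-v_{j,k-1})\Bigl[Q\bigl(w_j+(2k-1)h\bigr)-Q\bigl(w_j+2r_{zj}h\bigr)\Bigr].
\]
The bracket is less than $-\ell$ for $k\le r_{zj}$ and greater than $\ell$ for $k>r_{zj}$. So for $x\ne z$,
\[
G(z)-G(x)\ \ge\ (H-G)(x)-(H-G)(z)\ >\ \ell\sum_{j=1}^N|\Gamma_{xj}-\Gamma_{zj}|\ \ge\ \ell\delta .
\]
Let $A_z$ be the set of $\mathbf{u}\in(0,1)^N$ for which $z$ is an $\ell\delta$-leader. These sets are disjoint, and their translates $A_z-2h\mathbf{r}_z$ cover a cube of volume $(1-2(\kappa-1)h)^N\ge1-2N(\kappa-1)h$.
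\end{proof}

Take $\ell=(1+2\epsilon)/\delta$. A $(1+2\epsilon)$-leader of $G_t$ is an $\epsilon$-leader of both $G_t$ and $G_{t+1}$, which forces $x_t=x_{t+1}$. Since we can take $\kappa\le1+1/\delta$,
\[
\E\Bigl[\sum_{t=1}^T\bigl(f(x_{t+1},y_t)-f(x_t,y_t)\bigr)\Bigr]\le2TN(\kappa-1)\rho\le2TN\rho/\delta .
\]
This implies their bound $2TN\rho(1+1/\delta)$, as well as the refinement $2TN\kappa\rho$ that they note alongside it.

\end{document}
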